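\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{definition}{{\bf Definition}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Memory Cost of State Estimation\\ with Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-dimensional linear system with Gaussian noise is filtered optimally with $O(n^2)$ numbers. We ask how much memory is needed when the noise is described by sets. Consider time-varying linear systems in which the ratio of the state bound to the process noise is at most $\Gamma\le 2^n$, and let $\kappa$ be the factor by which the best filter with $M$ bits exceeds the optimal worst-case error. Over a wide range of $M$, we prove that $\log\kappa$ is $\log\Gamma/\log M$ up to a factor $O(\log n)$, and we identify a regime in which $\log\kappa\sim\frac12\log n\log\Gamma/\log M$. In particular, every filter with polynomial memory loses a factor $2^{\Omega(n/\log n)}$. This holds for a random walk with scalar measurements, even if the filter is randomized and reports a single number. The wrapping effect is therefore unavoidable, however sets are represented. We then show that the dimension is the only obstruction. For every chain of polytopic conditional uncertainty maps, a recursive filter with $(2^n/\eps)^{O(n)}$ real registers encloses the exact posterior set for all time, and stays inside the posterior of the model inflated by $1+\eps$. No stability, observability, invertibility or conditioning assumption is needed.
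\end{abstract}

\section{Introduction}

The Kalman filter owes its reach to a closure property. Gaussian distributions remain Gaussian under linear dynamics and linear observations, so a mean and a covariance summarize a history of any length. Estimation under bounded noise is almost as old~\cite{wits,schweppe,br}, but has no such summary. Its posterior is a polytope whose description can grow without limit. Practical filters simplify the polytope repeatedly, and the errors of successive simplifications compound. This is known as the wrapping effect.

Talak, Karaman, and Modiano~\cite{tkm} showed that Bayes' law, conditional independence and graphical models all survive when distributions are replaced by sets. They were motivated by the hope that a set carries less information than a distribution, and so leads to cheaper inference. Their analogue of the Kalman filter, however, retains every constraint it has seen.

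How much of that information has to be retained? Can a better representation of sets remove the wrapping effect? Is there a filter of fixed size that remains nearly exact forever? This paper addresses these three questions.

\subsection{Contribution}

We first prove a tradeoff between memory and accuracy (Theorem~\ref{thm:law}). The lower bound applies to arbitrary algorithms. It shows that a filter which forgets must lose a factor at each of many nested time scales, and that these factors multiply. With polynomial memory, the total loss is nearly exponential in the dimension. The same models with Gaussian noise are solved exactly by the Kalman filter, so here sets are far more expensive than distributions. A hierarchy of ellipsoids nearly attains the lower bound.

We then construct a finite-dimensional filter that is accurate to $1+\eps$ on every convex chain, for all time (Theorem~\ref{thm:finite}). A general chain may forget some directions quickly, others slowly and others never, and these directions may move. We show how to discover them online, one at a time, so that only $O(n)$ layers of approximation are needed.

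\subsection{Related Works}

Exact set recursions go back to Witsenhausen~\cite{wits}; see~\cite{hill} for a modern algorithm and for experiments on the growth of the polytopes. Filters of fixed complexity use ellipsoids~\cite{schweppe,br}, zonotopes~\cite{combastel} or constrained zonotopes~\cite{scott}. For detectable time-invariant systems, Cong, Wang, and Zhou~\cite{cong} obtain a bounded Hausdorff gap to the exact set. Without measurements, wrapping can be slowed by cascades of zonotopes~\cite{kuhn}, and avoided in time-invariant reachability~\cite{girard}. These works give neither a relative guarantee for general time-varying filtering nor a lower bound for all filters.

The static problem, in which constraints on a fixed unknown accumulate, is dual to streaming convex hull approximation. Agarwal, Har-Peled, and Varadarajan~\cite{ahv} treat it by the merge-and-reduce method of Bentley and Saxe~\cite{bs}. Chan~\cite{chan} removes the dependence on the stream length by flattening old data along a dominant direction. We use both ideas. Li, Lin, and Woodruff~\cite{llw} treat Minkowski sums of segments, with polylogarithmic dependence on the length. For static problems of polynomial bit length, polynomial memory achieves polynomial loss~\cite{wy,mmo}. Theorem~\ref{thm:law} shows that this fails once the state moves. The lower bound in~\cite{mmo} concerns a class of monotone ellipsoidal algorithms.

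One level of our lower bound is the familiar reduction from the index problem through nearly orthogonal vectors, as in~\cite{as}. The nesting resembles tree pointer jumping~\cite{ccm}; the new point is that the approximation factors multiply. The layered structure of our finite-dimensional filter is inspired by Simon's factorization forests~\cite{simon}, although his theorem is not used.

\subsection{Notations}

Logarithms are to base two, and $e_i$ is a coordinate vector. Polytopes are convex and bounded. A polytope $C$ has support function $h_C(u)=\max_{c\in C}u\cdot c$ and width $\omega_C(u)=h_C(u)+h_C(-u)$. Both are additive under Minkowski sums. For a relation $G$ we write $G(K)=\{x'\mid (x,x')\in G\text{ for some }x\in K\}$.

A \emph{gauge} is the Minkowski functional of an origin-symmetric polytope, and is infinite outside the span of that polytope. Its \emph{size} is the number of vertices. We write $F\approx_\delta F'$ if $e^{-\delta}F\le F'\le e^{\delta}F$. Constants in $O(\cdot)$ are absolute.

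\subsection{Organization}

Section~\ref{sec:model} defines the problem and states the main theorems. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} completes the tradeoff. Section~\ref{sec:finite} constructs the finite-dimensional filter, using streaming routines from the Appendix. Section~\ref{sec:conc} concludes.

\section{Uncertainty Chains and Filters}
\label{sec:model}

\subsection{Linear Models}

A linear model is given by
\begin{equation}\label{eq:lin}
x_0\in P_0,\qquad x_t-A_tx_{t-1}\in\mathcal W_t,\qquad \|y_t-C_tx_t\|_\infty\le1,
\end{equation}
where $P_0$ and $\mathcal W_t$ are origin-symmetric polytopes in $\R^n$. To count bits, we limit the dynamic range.

\begin{framed}
\begin{definition}
Let $\Gamma\ge2$ be an integer. A model of \emph{range} $\Gamma$ consists of~\eqref{eq:lin} with $P_0=[-1,1]^n$, together with the constraints $\|x_t\|_\infty\le1$. Each $\mathcal W_t$ contains $[-1/\Gamma,1/\Gamma]^n$, and the entries of $A_t$ and $C_t$ are at most $\Gamma$ in absolute value.
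\end{definition}
\end{framed}

The posterior $P_t$ is the set of endpoints $x_t$ of trajectories consistent with $y_1,\dots,y_t$. Let $P_t(\beta)$ be the posterior when $P_0$, the noise bounds and any state bounds are multiplied by $\beta$.

Let $r_t$ be the half-width of $P_t$ in the first coordinate when all readings are zero. If two trajectories are consistent with the same readings, half their difference is consistent with zero readings. Hence $r_t$ is the least worst-case error with which the first coordinate can be estimated using unlimited memory.

\begin{framed}
\begin{definition}
An \emph{$M$-bit filter} receives $(A_t,\mathcal W_t,C_t,y_t)$ at time $t$ and keeps $M$ bits between steps. Its computation is unrestricted. It has \emph{loss} at most $\kappa$ if its estimate of the first coordinate of $x_t$ is always within $\kappa r_t$ of the truth. We write $\kappa(n,M,\Gamma)$ for the infimum of the losses that an $M$-bit filter can guarantee on all models of dimension $n$ and range $\Gamma$.
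\end{definition}
\end{framed}

By the half-difference argument, the midpoint estimate from any enclosure $P_t\subset\hat P_t\subset P_t(\kappa)$ has loss at most $\kappa$. We prove lower bounds for point estimates and upper bounds for enclosures, so the following theorem covers both.

\begin{framed}
\begin{theorem}\label{thm:law}
There are constants $c,C>0$ such that, for large $n$, $M\ge n^6$ and $M^C\le\Gamma\le2^n$,
\begin{equation}\label{eq:law}
c\,\frac{\log\Gamma}{\log M}\,\log\frac{2n}{\log\Gamma}\ \le\ \log\kappa(n,M,\Gamma)\ \le\ C\,\frac{\log\Gamma}{\log M}\,\log n .
\end{equation}
If $n\to\infty$ with $\log n=o(\log M)$, $\log M=o(\log\Gamma)$ and $\log\Gamma=n^{o(1)}$, then
\begin{equation}\label{eq:sharp}
\log\kappa(n,M,\Gamma)=\Big(\frac12+o(1)\Big)\frac{\log n\,\log\Gamma}{\log M}.
\end{equation}
\end{theorem}
\end{framed}

The two sides of~\eqref{eq:law} agree up to constants when, for example, $\log\Gamma\le n^{0.99}$. At $\Gamma=2^n$ they give
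\[
cn\le\log M\cdot\log\kappa\le Cn\log n .
\]
Thus constant loss needs $2^{\Omega(n)}$ bits, and polynomial memory forces loss $2^{\Omega(n/\log n)}$.

\subsection{General Convex Chains}

We next drop linearity, symmetry and the bound on the range.

\begin{framed}
\begin{definition}
A \emph{convex chain} consists of nonempty polytopes $P_0\subset\R^n$ and $G_1,G_2,\ldots\subset\R^n\times\R^n$. Its posterior is $P_t=G_t(P_{t-1})$. For $\beta\ge1$, the \emph{inflation} of a polytope $G$ is $G+\frac{\beta-1}{2}(G-G)$. We write $P_t^\beta$ for the posterior after $P_0$ and all $G_t$ have been inflated.
\end{definition}
\end{framed}

In the language of~\cite{tkm}, $G_t$ is the graph of the conditional uncertainty map $P_{X_t|X_{t-1}}$, cut by the information map of $y_t$. For a centrally symmetric set, inflation is dilation about the center.

\begin{framed}
\begin{theorem}\label{thm:finite}
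For every $n$ and $0<\eps\le1$, there is a deterministic filter that keeps $(2^n/\eps)^{O(n)}$ real numbers between steps and, on every convex chain, outputs polytopes with
\[
P_t\subset\hat P_t\subset P_t^{1+\eps}\qquad\text{for all }t.
\]
The number of arithmetic operations and comparisons in a step is bounded in terms of $n$, $\eps$ and the size of that step's input.
\end{theorem}
\end{framed}

The theorem applies to every model~\eqref{eq:lin}. Intersecting the relation at time $t$ with $\hat P_{t-1}\times\R^n$ makes it bounded and does not change $P_t$. The resulting chain has $P_t^\beta\subset P_t(\beta)$, so the loss is at most $1+\eps$. In the same way, a Bayesian uncertainty network~\cite{tkm} with polytopic maps becomes a chain when it is read in a canonical order. The state then consists of the variables that are still needed.

\section{Wrapping Is Unavoidable}
\label{sec:lower}

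The hard model is a random walk with one scalar measurement per step. Its noise schedule is known in advance, but its measurement vectors are not.

\begin{framed}
\begin{theorem}\label{thm:lower}
Let $M,L,m$ be positive integers, $R\ge1$ and $N=50L^2M$. Suppose that
\[
m\ge4R^2\ln N,\qquad n\ge2Lm+1,\qquad\Gamma\ge4(NR)^L .
\]
There are a time $t\le4N^L$ and a distribution on models of range $\Gamma$ and their trajectories, with $A_s=I$ and scalar measurements, on which every $M$-bit filter has error at least $\frac{R^L}{10L}\,r_t$ with probability at least $1/3$. The filter may be randomized and time-dependent.
\end{theorem}
\end{framed}

By conditioning on its random choices, we may assume that the filter is deterministic. Rescale the state so that it lies in $[-R^L,R^L]^n$, and put $T=4N^L$. In an ordinary step, each coordinate can move by $R^L/\Gamma\le1/T$. A step that \emph{resets} a block of coordinates lets that block move by $2R^L$, and measures nothing. All measurement vectors below have entries in $[-1,1]$, so the unscaled model has range $\Gamma$.

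Fix $a_1,\dots,a_N\in\{\pm1\}^m$ with $|a_i\cdot a_j|\le m/R$ for $i\ne j$. These exist because, by Hoeffding's inequality, a random pair fails with probability at most $2e^{-m/(2R^2)}\le2/N^2$.

Take blocks $x^1,\dots,x^L\in\R^m$ of the state. A \emph{round} is a sequence of steps with zero readings, together with a linear functional $g$, called its \emph{output}. A round of depth $0$ is empty and has $g=0$. A round of depth $\ell$ has bits $b_1,\dots,b_N$ and a pointer $j\in\{1,\dots,N\}$, and proceeds as follows.
\begin{enumerate}
\item Reset $x^\ell$.
\item For $i=1,\dots,N$, play a round of depth $\ell-1$, with output $g_i$. Then take one step that measures $b_i\,(a_i\cdot x^\ell/m-g_i(x))$.
\item The output is $g(x)=a_j\cdot x^\ell/m$.
\end{enumerate}
The pointer $j$ is not revealed during the round. By induction, the round has at most $2N^\ell-2$ steps.

In a \emph{loose} round, $b_j=0$ and all subrounds are loose. In a \emph{tight} round, $b_j=1$, subround $j$ is tight, and the others are loose. In both cases $j$ and the remaining bits are uniform, and the subrounds are drawn independently. Depth $0$ counts as both loose and tight.

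\begin{framed}
\begin{lemma}\label{lem:round}
Within the first $T$ steps, rounds of depth $\ell\ge1$ have these properties.

\noindent(a) After a tight round, every consistent trajectory has $|g(x)|\le2\ell$ until $x^\ell$ is next reset.

\noindent(b) In a loose round, for every starting state and every $|s|\le R^\ell$, some consistent trajectory moves only $x^1,\dots,x^\ell$ and ends with $g(x)=s$.

\noindent(c) From any initial memory, the laws of the pair (final memory, $j$) in loose and tight rounds are within total variation distance $\ell\gamma$, where $\gamma=\sqrt{2M\ln2/N}$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
We use induction on $\ell$. Parts (a) and (c) are trivial at depth $0$.

(a) At measurement $j$ we have $|g_j(x)|\le2\ell-2$, and so $|g(x)|\le2\ell-1$. The coefficients of $g$ have absolute sum $1$, so later drift adds at most $1$.

(b) At the reset, put $x^\ell=sa_j$, and keep it there. If $b_i=1$, then $i\ne j$ and $|a_i\cdot x^\ell/m|\le R^{\ell-1}$. For $\ell=1$ the measurement noise absorbs this value. For $\ell>1$, subround $i$ can make $g_i(x)$ equal to it.

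(c) Consider a hybrid round with $b_j=1$ and all subrounds loose. It differs from a tight round only in subround $j$. That subround affects what follows only through its final memory and its pointer. The hybrid and tight laws are therefore within $(\ell-1)\gamma$.

To compare the hybrid with a loose round, let all bits be uniform and all subrounds loose, and let $Z$ be the final memory. The bits are independent, so $\sum_jI(Z;b_j)\le M\ln2$ in nats. Let $\Delta_j$ be the distance between the laws of $Z$ given $b_j=0$ and given $b_j=1$. Pinsker's inequality gives $I(Z;b_j)\ge\Delta_j^2/2$. The required distance is $N^{-1}\sum_j\Delta_j\le\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $\xi$ be the first coordinate. Play two rounds of depth $L$, with outputs $g$ and $g'$, on disjoint sets of the other coordinates. One is tight and one is loose, in uniformly random order. Then measure $g+g'$ with reading $R^L$, and finally $\xi-g$ with reading $0$. This takes $t\le T$ steps.

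In the true trajectory, the blocks of the tight round stay at zero and the loose round ends with output $R^L$. This is possible by (b). The coordinate $\xi$ is constant, and equals $0$ if the first round is tight and $R^L$ otherwise.

By two applications of (c), the memory after both rounds, together with both pointers, has laws within $2L\gamma<1/3$ in the two cases. These variables determine the estimate. So with probability at least $1/3$ its error is at least $R^L/2$.

To bound $r_t$, set all readings to zero. If the first round is tight, (a) gives $|\xi|\le2L+1$. Otherwise $|g|\le2L+1$ at time $t-1$, and so $|\xi|\le2L+3$ at time $t$. Hence $r_t\le5L$.
\end{IEEEproof}

\section{A Nearly Matching Filter}
\label{sec:upper}

We now show that merge-and-reduce~\cite{bs,ahv} nearly attains this bound. It has to be applied to the relations between the two ends of a time interval, rather than to the posterior.

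\begin{framed}
\begin{theorem}\label{thm:upper}
Let $q\ge2$ and $h$ be integers with $q^h>2\Gamma$. On models of range $\Gamma$, a filter with $O(qhn^2(\log\Gamma+h\log2n))$ bits maintains $P_t\subset\hat P_t\subset P_t(3(4n)^{h/2})$ for all $t$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Represent step $t$ by the norm
\[
F_t(x,x',\tau)=\max\{|\tau|,\|x\|_\infty,\|x'\|_\infty,\|x'-A_tx\|_{\mathcal W_t},\|\tau y_t-C_tx'\|_\infty\}.
\]
The product of consecutive norms is their maximum, with a common $\tau$, minimized over the intermediate states. This operation is associative, monotone and homogeneous. Each $F_t$ lies between $\|\cdot\|_\infty$ and $3n\Gamma^2\|\cdot\|_\infty$. So does every product; for the upper bound, set the intermediate states to zero.

By John's theorem~\cite{john}, every norm $F$ on $\R^p$ satisfies $Q\le F\le\sqrt p\,Q$ for some Euclidean norm $Q$. Here $p=2n+1\le3n$, so we can round the matrix of $Q^2$ and still arrange $Q\le F\le2\sqrt n\,Q$. Replace each $F_t$ in this way and give it level $1$. Whenever $q$ stored norms have the same level, replace their product in this way by one norm of the next level.

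Over $2\Gamma$ steps the levels never exceed $h$. The product $\hat F$ of the stored norms and the exact product $F$ therefore satisfy $F/\kappa_0\le\hat F\le F$, where $\kappa_0=(4n)^{h/2}$. The same holds for each stored norm, so $O(\log(n\Gamma\kappa_0))$ bits per matrix entry suffice.

Start a copy of this procedure at each multiple of $\Gamma$, and run it for $2\Gamma$ steps. At time $t$, use the oldest running copy, started at time $s$, and output $\hat P_t=\{x'\mid\min_x\hat F(x,x',1)\le1\}$. This set contains $P_t$. Each of its points ends a trajectory $\tilde x$ on $[s,t]$ that obeys all bounds multiplied by $\kappa_0$. If $s=0$ we are done.

Otherwise $t-s\ge\Gamma$. Follow the true trajectory $x$ until time $s$, and then follow $(1-\varphi_i)x_i+\varphi_i\tilde x_i$, where $\varphi_i=(i-s)/(t-s)$. The state and measurement bounds hold with factor $\kappa_0$ by convexity. The process noise is a convex combination of the two process noises, plus $(\tilde x_i-x_i)/(t-s)$. This last vector lies in $(1+\kappa_0)\mathcal W_i$. The total factor is at most $3\kappa_0$.
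\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:law}]
For the upper bounds, take $q=\lfloor M/n^5\rfloor$ and $h=\lfloor\log(2\Gamma)/\log q\rfloor+1$. Then $h=O(\log\Gamma/\log M)$, and the memory is $O(qn^4)\le M$. In the regime of~\eqref{eq:sharp}, $h\sim\log\Gamma/\log M$.

For the lower bounds, apply Theorem~\ref{thm:lower} with $m=\lfloor(n-1)/(2L)\rfloor$ and $R^2=m/(4\ln N)$. For both choices of $L$ below we have $m\ge n/(3L)$ and $N\le M^2$. Hence
\[
n\ge R^2\ge\frac{n}{24L\log M},\qquad \frac{R^L}{10L}\ge(R/10)^L .
\]
For~\eqref{eq:law}, take $L=\lfloor\log\Gamma/(4800\log M)\rfloor$, which is positive if $C\ge4800$. Then $4(NR)^L\le M^{3L}\le\Gamma$ and $(R/10)^2\ge2n/\log\Gamma$. For~\eqref{eq:sharp}, take $L=\lfloor\log\Gamma/\log(200n^3M)\rfloor$. Then $4(NR)^L\le\Gamma$, $L\sim\log\Gamma/\log M$ and $R=n^{1/2-o(1)}$.
\end{IEEEproof}

This filter relies on the process noise to erase the distant past. In the next section we do without any such mechanism.

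\section{A Finite-Dimensional Filter}
\label{sec:finite}

From now on, all norms are polyhedral and $\delta$ is smaller than a suitable absolute constant. A \emph{factor} is a norm on $\R^k\times\R^k$. Factors are composed by
\[
(F\circ F')(x,x'')=\min_{x'}\max\{F(x,x'),F'(x',x'')\}.
\]
We use the following fact throughout. If any number of terms in such a min--max expression are replaced by $\approx_\delta$ terms, the result changes only by $\approx_\delta$. Errors thus add over layers of approximation, and not over time steps.

We call a deterministic streaming routine \emph{small} if it keeps $(2^k/\delta)^{O(k)}$ real numbers, whatever the length and content of its input.

\begin{framed}
\begin{theorem}\label{thm:chain}
A small routine maintains $F_1\circ\cdots\circ F_t$ up to $\approx_{O(k\delta)}$ for every stream of factors.
\end{theorem}
\end{framed}

The proof reduces composition to the following commutative problem.

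\begin{framed}
\begin{lemma}\label{lem:par}
For every stream of norms $W_s$ on $\R^p\times\R^p$, with $p\le k$, a small routine maintains
\[
W(\theta,d)=\min_{d_1+\cdots+d_t=d}\ \max_{s\le t}W_s(\theta,d_s)
\]
up to $\approx_{O(\delta)}$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:par}.
\end{IEEEproof}

\subsection{Tame Coordinates and Runs}

\begin{framed}
\begin{definition}
Coordinate $i$ is \emph{$\Lambda$-tame} for a norm $F$ if $|\xi_i|\,F(e_i)\le\Lambda F(\xi)$ for all $\xi$.
\end{definition}
\end{framed}

A tame coordinate can be moved across its whole range at bounded cost, so a chain forgets it at a known rate. We build routines at levels $f=0,\dots,k$. Level $f$ receives factors in which the first $f$ coordinates of each argument are $\Lambda$-tame, where $\Lambda=\Lambda_f$ and $\Lambda_0=1$. Write a state as $(z,\theta)\in\R^f\times\R^{k-f}$. Linear changes of the $\theta$ coordinates do not affect tameness.

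Level $f$ divides its input into \emph{runs}. Number the factors of the current run $s=1,2,\dots$. Setting $z$ and $z'$ to zero multiplies the value of $F_s$ by at most $1+2f\Lambda\le3k\Lambda$. Apply Lemma~\ref{lem:basic}(b) to the restriction of $F_s$ to $z=z'=0$, and call the resulting invertible map $\Phi_s$. After factor $s$, use the coordinates $(\Phi_s\cdots\Phi_1)^{-1}\theta$, so that each $\Phi_s$ becomes the identity. In these coordinates put
\[
F_s[z,z',\theta,d]=F_s\big((z,\theta),(z',\theta+d)\big),\qquad a_s(\theta)=F_s[0,0,\theta,0],\qquad b_s(d)=F_s[0,0,0,d].
\]
The choice of $\Phi_s$ and the triangle inequality give
\begin{equation}\label{eq:ab}
\max\{a_s(\theta),b_s(d)\}\le H\,F_s[z,z',\theta,d],\qquad H=9k^2\Lambda .
\end{equation}

Let $B_s$ be the Minkowski sum of the unit balls of $b_1,\dots,b_{s-1}$. Lemma~\ref{lem:sum}, with accuracy $1/6$ and its output scaled by $3/4$, maintains $\hat B_s\subset B_s\subset2\hat B_s$. Factor $s$ is \emph{admitted} to the run if
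\begin{equation}\label{eq:admit}
a_s\le\delta/(2H)\quad\text{on }\hat B_s .
\end{equation}
Otherwise it becomes the first factor of a new run. At level $k$ there is no $\theta$, and the first run never ends.

\begin{framed}
\begin{lemma}\label{lem:run}
Suppose that $\log\Lambda\le(2^k/\delta)^{O(1)}$.

\noindent(a) A small routine maintains the composition $S$ of the current run up to $\approx_{O(\delta)}$.

\noindent(b) When a run with composition $S$ ends, we can choose $\theta$ coordinates at its right end such that
\begin{equation}\label{eq:cut}
S(0,e_{f+1})\le2,\qquad|x_{f+1}|\le D\,S'(x,x')\ \text{ for all }x,x'.
\end{equation}
Here $D=2H^2/\delta$, and $S'$ is the composition of any nonempty initial part of the next run.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Let the run have $r$ factors. We prove (a) in three steps.

\emph{Freezing $\theta$.} Given $\theta$, $z_0,\dots,z_r$ and $d_1,\dots,d_r$, put $d_{<s}=\sum_{i<s}d_i$ and
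\[
m=\max_sF_s[z_{s-1},z_s,\theta+d_{<s},d_s],\qquad m'=\max_sF_s[z_{s-1},z_s,\theta,d_s].
\]
By~\eqref{eq:ab}, $b_i(d_i)\le H\min(m,m')$ for every $i$. So~\eqref{eq:admit} gives $a_s(d_{<s})\le\delta\min(m,m')$, and therefore
\begin{equation}\label{eq:freeze}
|m-m'|\le\delta\min(m,m').
\end{equation}
Minimizing $m$ with $z_0$, $z_r$, $\theta$ and $d=\sum_sd_s$ fixed gives $S$. Let $S^\flat$ be the corresponding minimum of $m'$. Then $S\approx_\delta S^\flat$.

\emph{Overlapping windows.} Let $L=\lceil2k\Lambda/\delta\rceil$. For integers $w\ge0$ define
\[
I_w=\{s\in\{1,\dots,r\}\mid|s-wL|\le L\},\qquad\varphi_w(s)=\max\{0,1-|s/L-w|\}.
\]
The weights $\varphi_w(s)$ sum to one over $w$. Give each nonempty window $I_w$ its own copies $z^w_{s-1},z^w_s,d^w_s$ of the variables, for $s\in I_w$. Require only that $z_0^w=z_0$ if $1\in I_w$, that $z_r^w=z_r$ if $r\in I_w$, and that $\sum_{w,s}\varphi_w(s)d_s^w=d$. Let $S^\sharp$ be the minimum, under these conditions, of
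\[
m''=\max_w\max_{s\in I_w}F_s[z^w_{s-1},z^w_s,\theta,d^w_s].
\]
Taking all copies equal shows that $S^\sharp\le S^\flat$. Conversely, given copies, define for $1\le s\le r$
\[
(z_{s-1},\bar z_s,d_s)=\sum_w\varphi_w(s)\,(z^w_{s-1},z^w_s,d^w_s).
\]
This respects the prescribed $z_0$ and $d$, and $\bar z_r=z_r$. By convexity, $F_s[z_{s-1},\bar z_s,\theta,d_s]\le m''$. For $s<r$ and $w=\lfloor s/L\rfloor$, both $I_w$ and $I_{w+1}$ contain $s$ and $s+1$, and
\[
z_s-\bar z_s=(z_s^{w+1}-z_s^w)/L .
\]
By tameness, $F_s[0,z_s-\bar z_s,0,0]\le2f\Lambda m''/L\le\delta m''$. Hence $S^\flat\le(1+\delta)S^\sharp$.

\emph{Storage.} Window $w$ enters $S^\sharp$ through a gauge $V_w(z,z',\theta,d)$ of its two end values, of $\theta$, and of its weighted sum of increments. This gauge is a product of at most $2L+1$ terms under the associative operation
\[
(V*V')(z,z'',\theta,d)=\min_{z',d'}\max\{V(z,z',\theta,d'),V'(z',z'',\theta,d-d')\}.
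\]
The unit ball of term $s$ is the image of the unit ball of $F_s[\,\cdot\,]$ under $d\mapsto\varphi_w(s)d$. By Lemma~\ref{lem:basic}(c) and the bound on $\log\Lambda$, a small routine maintains $V_w$ up to $\approx_\delta$.

At most five windows contain $1$ or $r$, and we keep these. Any other nonempty window is complete and has free ends. It enters $S^\sharp$ only through $\min_{z,z'}V_w(z,z',\theta,d)$, which is a norm because some weight in the window is positive. We pass this norm to Lemma~\ref{lem:par} and discard the window. This proves (a).

For (b), factor $r+1$ was rejected, so some $v\in\hat B_{r+1}$ has $a_{r+1}(v)>\delta/(2H)$. Write $v=\sum_{s\le r}d_s$ with $b_s(d_s)\le1$. Taking $\theta=0$ and all $z_s=0$ in~\eqref{eq:freeze} gives $S(0,(0,v))\le1+\delta$. A supporting functional of $a_{r+1}$ at $v$ gives a linear $\lambda$ with $\lambda(v)=1$ and $|\lambda|\le a_{r+1}/a_{r+1}(v)$. By~\eqref{eq:ab}, $|\lambda(\theta)|\le D\,F_{r+1}((z,\theta),x')$ for all $z$ and $x'$. The same bound holds for $S'$, whose first factor is $F_{r+1}$. Take the basis consisting of $v$ followed by a basis of $\ker\lambda$.
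\end{IEEEproof}

\subsection{Passing to the Next Level}

At the end of each run, \eqref{eq:cut} exhibits a coordinate that the preceding run can move and the following run constrains. We now make this coordinate tame.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}]
Let $S_1,\dots,S_u$ be the compositions of the runs at level $f$, where $S_u$ is the current run. Between runs, use the coordinates of Lemma~\ref{lem:run}(b). For $1<i<u$ define the factor
\begin{equation}\label{eq:tilde}
\tilde S_i(x,x')=\min_{\zeta\in\R}\max\Big\{S_i(x+\zeta e_{f+1},x'),\ \frac{|\zeta|}{\delta},\ \frac{|x_{f+1}|}{D},\ \frac{|x'_{f+1}|}{D}\Big\}.
\end{equation}
For $u\ge3$ we claim that
\begin{equation}\label{eq:same}
S_1\circ\tilde S_2\circ\cdots\circ\tilde S_{u-1}\circ S_u\ \approx_{2\delta}\ S_1\circ\cdots\circ S_u .
\end{equation}
Given intermediate states for the right side, take every $\zeta=0$. By~\eqref{eq:cut}, the new terms do not increase the overall maximum. Conversely, suppose that the left side attains the value $m$. Move the state at the left end of each run $i$, for $1<i<u$, by $\zeta_ie_{f+1}$. By~\eqref{eq:cut}, this raises the term of run $i-1$ by at most $2|\zeta_i|\le2\delta m$. This proves~\eqref{eq:same}.

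Next we check tameness. Taking $\zeta=-1$ gives $\tilde S_i(e_{f+1},0)\le1/\delta$, and~\eqref{eq:cut} gives $\tilde S_i(0,e_{f+1})\le2$. So coordinate $f+1$ of each argument is $(D/\delta)$-tame. Now let $j\le f$, and let $F$ be the first factor of run $i$. Setting the intermediate states to zero gives $\tilde S_i(e_j,0)\le F(e_j,0)$. Also, for every $\zeta$,
\[
|x_j|\,F(e_j,0)\le\Lambda\,S_i(x+\zeta e_{f+1},x').
\]
Thus coordinate $j$ of the first argument remains $\Lambda$-tame. The last factor of the run gives the same conclusion for the second argument.

When run $i>1$ ends, level $f$ evaluates~\eqref{eq:tilde} with its approximation of $S_i$, and sends the result to level $f+1$. The result is $\approx_{O(\delta)}\tilde S_i$, so it meets the requirement of that level with
\[
\Lambda_{f+1}=2D/\delta=324k^4\Lambda_f^2/\delta^2 .
\]
It follows that $\log\Lambda_f=O(2^k\log(k/\delta))$, as Lemma~\ref{lem:run} requires.

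Level $f$ stores an approximation of $S_1$ reduced by Lemma~\ref{lem:basic}(a), the routines for the current run, and $O(1)$ changes of coordinates. It answers by~\eqref{eq:same}, with level $f+1$ supplying the middle of the product. If $u\le2$ there is no middle. Level $k$ has a single run, so the recursion stops there. Each of the $k+1$ levels is small and adds error $O(\delta)$.
\end{IEEEproof}

\subsection{From Factors to Posterior Sets}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
Let $k=n+1$. Let $K_0$ be the convex hull of the points $\pm(x,1)$ with $x\in P_0$. Let $\bar G_t$ be the convex hull of the points $\pm((x,1),(x',1))$ with $(x,x')\in G_t$. Put $K_t=\bar G_t(K_{t-1})$. The slice of $\beta\bar G_t$ on which the added coordinates equal $1$ is $\frac{\beta+1}2G_t-\frac{\beta-1}2G_t$. By convexity, this is the inflation of $G_t$. The same holds for $K_0$, and therefore
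\begin{equation}\label{eq:slice}
P_t^\beta=\{x\mid(x,1)\in\beta K_t\}.
\end{equation}

The sets $\bar G_t$ are not full-dimensional, so we thicken them. Let $E_t$ be the span of $K_t$, and let $U_t=E_t\cap[-1,1]^k$. We can maintain $E_t$ and a number $\rho_t>0$ with $\rho_tU_t\subset K_t$. Indeed, $\bar G_t(\rho_{t-1}U_{t-1})$ lies in $K_t$ and has the same span. With $\eta_t=\delta2^{-t}$, put
\[
G_t'=\big(\bar G_t\cap(E_{t-1}\times E_t)\big)+\eta_t\,(\rho_{t-1}U_{t-1}\times\rho_tU_t).
\]
The added set lies in $\eta_t(K_{t-1}\times K_t)$, so $K_t\subset G_t'(K_{t-1})\subset(1+2\eta_t)K_t$. Hence the sets $K_t'=G_t'(K'_{t-1})$, with $K_0'=K_0$, satisfy $K_t\subset K_t'\subset e^{2\delta}K_t$.

Now $G_t'$ is full-dimensional in $E_{t-1}\times E_t$. Let $U_t'=E_t^\perp\cap[-1,1]^k$. Then $[-1,1]^k\times(K_0+U_0')$ and the sets $G_t'+(U_{t-1}'\times U_t')$ are unit balls of factors. Project the unit ball of their composition to the second argument, and then orthogonally to $E_t$. The result is $K_t'$.

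Apply Theorem~\ref{thm:chain} with $\delta$ a small constant multiple of $\eps/k$, and rescale its output. This gives $K_t\subset\hat K_t\subset(1+\eps)K_t$. By~\eqref{eq:slice}, the slice of $\hat K_t$ is the required $\hat P_t$. Each step performs a bounded number of linear and polyhedral operations on the stored objects and the current input, which gives the bound on the work.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

Replacing distributions by sets does not make recursive estimation cheaper. With bounded noise, polynomial memory forces an error that is nearly exponentially larger than necessary, and Theorem~\ref{thm:law} describes how this loss falls as memory grows. In each fixed dimension, however, the theory of uncertainty variables has a counterpart of the Kalman filter. It has fixed size, is accurate to $1+\eps$, and works on every convex chain for all time.

Three limitations remain. The bounds in~\eqref{eq:law} differ by a factor of order $\log n$ when $\log\Gamma$ is of order $n$. The lower bound uses measurement vectors that are revealed online, and says nothing about a time-invariant model known in advance. Finally, Theorem~\ref{thm:finite} counts exact real numbers, as is customary for the Kalman filter, whereas Theorem~\ref{thm:law} counts bits. We have not analyzed its numerical precision, and we do not know whether $2^{O(n^2)}$ can be replaced by $2^{O(n)}$ for constant $\eps$.

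\appendices

\section{Elementary Tools}

The following facts are standard. Parts (a) and (c) follow~\cite{ahv,bs}, and (b) uses an Auerbach basis.

\begin{framed}
\begin{lemma}\label{lem:basic}
(a) Every polytope $C\subset\R^p$ contains a polytope $\hat C$ with $(2p/\delta)^{O(p)}$ vertices and $h_{\hat C}\ge h_C-\delta\omega_C$. Consequently, every gauge is $\approx_\delta$ to one of size $(2p/\delta)^{O(p)}$. We call this \emph{reduction}.

\noindent(b) For every norm $W$ on $\R^p\times\R^p$, with $p\le k$, there is an invertible linear map $\Phi$ with $W(\theta,\Phi\theta)\le2k\,W(\theta,d)$ for all $\theta,d$.

\noindent(c) Under an associative, monotone and homogeneous operation, a product of at most $T\ge2$ gauges on $\R^p$ can be maintained up to $\approx_\delta$ with $O(\log T)$ gauges of size $(2p\log T/\delta)^{O(p)}$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
(a) Work in the affine hull. Choose coordinates in which a largest simplex spanned by vertices is the standard simplex. Then $C$ lies in the cube $\|x\|_\infty\le1$, and $\omega_C(u)\ge\|u\|_\infty$. Keep one vertex from each occupied cell of a grid of side $\delta/p$. For a gauge, use $\delta/4$ and also keep the opposite vertices.

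(b) Choose $p$ vertices of the unit ball of $\bar W(\theta)=\min_dW(\theta,d)$ with largest absolute determinant. By Cramer's rule, the coordinates of $\theta$ in this basis are at most $\bar W(\theta)$ in absolute value. Send each basis vector to a minimizing $d$, and extend linearly. This gives the bound with $p$ in place of $2k$. Adding a suitable small multiple of the identity makes the map invertible.

(c) Merge as in a binary counter. Reduce each input and each merged product with accuracy $\delta/(1+\lceil\log T\rceil)$.
\end{IEEEproof}

\section{Minkowski Sums}

The next lemma adapts Chan's doubling epochs~\cite{chan} to sums. In a sum the errors of different epochs add, so each must be charged to the summands of a few particular epochs.

\begin{framed}
\begin{lemma}\label{lem:sum}
For every stream of nonempty polytopes in $\R^p$, with $p\le k$ and running sum $C$, a small routine maintains a polytope $\hat C$ with $|h_{\hat C}-h_C|\le\delta\omega_C$.
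\end{lemma}
\end{framed}
\begin{IEEEproof}
For $0\le j\le p$ put
\[
\omega_C^j(u)=\omega_C(u)+\sum_{i\le j}|u_i|\,\omega_C(e_i).
\]
This is additive in $C$. A \emph{$(p,j)$-routine with error $\eta$} guarantees $|h_{\hat C}-h_C|\le\eta\,\omega_C^j$. We construct these routines by induction on $p-j$.

\emph{The case $j=p$.} Fix a small $\gamma>0$, and maintain $s_i=\omega_C(e_i)$ exactly. For each $i$, keep a list consisting of $0$ and, with both signs, the terms of a geometric progression of ratio $1+\gamma$ that lie in $[\gamma/s_i,1/s_i]$. If $s_i=0$, the list is $\{0\}$. As $s_i$ grows, continue the same progression, or restart it if none of its listed terms remains in range. In both cases, a new entry $g$ has $|g|\,s_i^{\rm old}\le2\gamma$.

For each $u$ in the product of the lists, store a point $c(u)\in C$. When a summand arrives, first update the lists. Initialize each new $u$ with $c(u^\circ)$, where $u^\circ$ is $u$ with its new entries replaced by zero. Then add to every $c(u)$ a maximizer of $u$ over the summand.

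At initialization, the gap $h_C(u)-u\cdot c(u)$ exceeds the gap of $u^\circ$ by at most $\omega_C(u-u^\circ)$, which is at most $2\gamma$ per new entry. Adding maximizers leaves the gap unchanged. By induction, the gap is at most $2\gamma$ times the number of nonzero entries of $u$.

Output the convex hull of the stored points. A direction with $\sum_i|u_i|s_i=0$ has no error. Scale any other direction so that this sum is $1$. It then has a listed neighbor $u'$ with $|u_i-u_i'|s_i\le2\gamma$ for all $i$. The error is therefore at most $4p\gamma$, and $\gamma^{-O(p)}$ points are stored.

\emph{The case $j<p$.} Suppose that $(p,j+1)$- and $(p-1,j)$-routines with error $\eta\le1/2$ are available. Divide the stream into epochs $l=1,2,\dots$. Let $C^l$ be the sum of epoch $l$, and put
\[
\sigma_l=\omega_{C^l}(e_{j+1}),\qquad\Omega_l=\omega^j_{C^l},\qquad\sigma_0=0,\qquad\Omega_0=0 .
\]
Epoch $l$ ends with the first summand that makes $\sigma_l>2\sigma_{l-1}$.

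During an epoch, accumulate the differences between a highest and a lowest point of each summand in coordinate $j+1$. At its end, set the first $j$ coordinates of the total to zero and divide by $\sigma_l$. The resulting vector $w_l$ has coordinate $j+1$ equal to $1$, and
\begin{equation}\label{eq:pivot}
\sigma_l\,|u\cdot w_l|\le\Omega_l(u)\quad\text{for all }u.
\end{equation}
Put $w_0=e_{j+1}$.

Feed all summands of epoch $l$, except the closing one, to a fresh $(p,j+1)$-routine. Use the basis in which $w_{l-1}$ replaces $e_{j+1}$; this leaves the first $j+1$ coordinates of every point unchanged. By~\eqref{eq:pivot}, the error in direction $u$ is at most
\[
\eta\big(\Omega_l(u)+2\sigma_{l-1}|u\cdot w_{l-1}|\big)\le\eta\big(\Omega_l(u)+2\Omega_{l-1}(u)\big).
\]
When the epoch ends, add the closing summand and reduce with accuracy $\eta$. The resulting polytope $D_l$ satisfies $|h_{D_l}-h_{C^l}|=O(\eta)(\Omega_l+\Omega_{l-1})$. Evaluating this at $\pm u$ and at $\pm e_1,\dots,\pm e_{j+1}$ gives
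\[
\omega^j_{D_l}=O(\Omega_l+\Omega_{l-1}),\qquad\omega_{D_l}(e_{j+1})=O(\sigma_l).
\]

Keep $D_l$ until epoch $l+J$ ends, where $J=\lceil\log(1/\eta)\rceil$. Then translate it to contain the origin, and record the translation in a running offset. Project it along $w_{l+J}$ onto the hyperplane $x_{j+1}=0$. Since $\sigma_l\le\eta\sigma_{l+J}$, inequality~\eqref{eq:pivot} shows that the projection changes its support function by $O(\eta)\Omega_{l+J}$. The first $j$ coordinates are unchanged, so the projected polytope has $\omega^j=O(\Omega_{l-1}+\Omega_l+\Omega_{l+J})$. Feed all projected polytopes to one $(p-1,j)$-routine.

Output the sum of the offset, the waiting polytopes $D_l$, and the outputs of the two subroutines. In the total error, each $\Omega_l$ appears $O(1)$ times with coefficient $O(\eta)$. Since $\sum_l\Omega_l=\omega_C^j$, the new routine has error at most $K\eta$ for an absolute constant $K$.

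The $(p,0)$-routine thus has error at most $4pK^p\gamma$, and contains fewer than $2^{p+1}$ routines in all. With $\gamma=\delta/(4pK^p)$, it is small.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:par}}
\label{app:par}

We run one copy of Lemma~\ref{lem:sum} for each point of a grid of values of $\theta$. The feasible values of $\theta$ may shrink without limit, so the grid must move without accumulating error.

\begin{framed}
\begin{lemma}\label{lem:grid}
Let $a_1,a_2,\dots$ be norms on $\R^p$, with $p\le k$, and put $\alpha_t=\max_{s\le t}a_s$. A small routine maintains finite sets $Z_t\subset\R^p$ and, for $t>1$, assigns each point of $Z_t$ a parent in $Z_{t-1}$. Write $\pi_s$ for the ancestor in $Z_s$ of $\pi\in Z_t$, with $\pi_t=\pi$. Then

\noindent(i) $a_s(\pi_s-\pi)\le\delta$ for all $\pi\in Z_t$ and $s\le t$;

\noindent(ii) if $\alpha_t(\theta)\le2k$, some $\pi\in Z_t$ has $\alpha_t(\pi-\theta)\le\delta$.
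\end{lemma}
\end{framed}
\begin{IEEEproof}
Keep linear functionals $v^1,\dots,v^p$, called pivots, where the first nonzero coefficient of $v^i$ is in position $i$. Initially they are multiples of the coordinate functionals, small enough to be bounded by $a_1$. Write each $a_t$ as a maximum of absolute values of functionals, and insert these one at a time.

To insert $q$, do the following for $i=1,\dots,p$. If $|q_i|>2|v^i_i|$, swap $q$ and $v^i$. Then subtract from $q$ the multiple of $v^i$ that cancels $q_i$. The multiplier has absolute value at most $2$, and at most $1/2$ after a swap. Induction on $i$ gives three facts.
\begin{enumerate}
\item $|v^i(\theta)|\le3^{i-1}\alpha_t(\theta)$ for all $\theta$.
\item The inserted functional is a combination of the new pivots with coefficients in $[-2,2]$.
\item A displaced pivot $v^i$ is a combination of the new pivots $v^i,\dots,v^p$. The first coefficient lies in $[-1/2,1/2]$, and the others lie in $[-2,2]$.
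\end{enumerate}

Put $\mu=5^{-p}\delta$. Let $q_r$ be the $r$th inserted functional, and let $v^i_r$ be the pivots after its insertion. Let $\rho_r:\R^p\to\R^p$ round each value $v_r^i(\theta)$ to a nearest multiple of $\mu$. Starting from any $\theta$ and any insertion $r^*$, round backward: $\theta_{r^*}=\rho_{r^*}\theta$ and $\theta_r=\rho_r\theta_{r+1}$. Put $E_i=\max_{r\le r^*}|v^i_r(\theta_r-\theta)|$.

If pivot $i$ is unchanged between $r$ and $r+1$, its value is already rounded and does not change. If it is displaced, fact 3 applies. So $E_i\le\mu/2+E_i/2+2\sum_{l>i}E_l$, and hence $\sum_iE_i\le5^p\mu/4$. By fact 2, $|q_r(\theta_r-\theta)|\le\delta/2$. The same estimate, started from $\theta_{r'}$ at insertion $r'$, gives $|q_r(\theta_r-\theta_{r'})|\le\delta/2$. Therefore
\begin{equation}\label{eq:round}
|q_r(\theta_{r'}-\theta)|\le\delta\qquad(r\le r'\le r^*).
\end{equation}

After the last insertion of time $t$, call a point a \emph{candidate} if all its pivot values are multiples of $\mu$ of absolute value at most $3^p(2k+1)$. There are $(2^k/\delta)^{O(k)}$ candidates. The parent of a candidate is obtained by rounding backward to the last insertion of time $t-1$. Let $Z_1$ contain all candidates, and let $Z_t$ contain those whose parent is in $Z_{t-1}$.

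Inequality~\eqref{eq:round} with $\theta=\pi$ proves (i). If $\alpha_t(\theta)\le2k$, the backward rounding of $\theta$ to each time $s$ is within $\delta$ of $\theta$ in the norm $\alpha_s$. By fact 1 it is a candidate, and by induction on $s$ it belongs to $Z_s$. This proves (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:par}]
The case $p=0$ is trivial. Otherwise, take $\Phi_s$ from Lemma~\ref{lem:basic}(b), and replace $W_s(\theta,d)$ by $W_s(\theta,d+\Phi_s\theta)$. We store $\sum_s\Phi_s$ to undo this change in the output. Now $a_s(\theta)=W_s(\theta,0)$ satisfies $a_s(\theta)\le2k\,W_s(\theta,d)$ for all $d$. Apply Lemma~\ref{lem:grid} to these norms.

Call $\pi\in Z_t$ \emph{live} if all the polytopes $\{d\mid W_s(\pi_s,d)\le1+2\delta\}$, for $s\le t$, are nonempty. Let $C_\pi$ be their sum. Each live point carries a routine from Lemma~\ref{lem:sum}, obtained by copying that of its parent and adding one summand. Its output satisfies
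\[
\hat C_\pi\subset C_\pi+\delta(C_\pi-C_\pi),\qquad C_\pi\subset\hat C_\pi+\delta(C_\pi-C_\pi).
\]
Let $K$ be the unit ball of $W$. Let $\hat K$ be the convex hull of the sets $\pm(\{\pi\}\times\hat C_\pi)$ over live $\pi$.

By (i), $\{\pi\}\times C_\pi\subset(1+3\delta)K$, and so $\{0\}\times(C_\pi-C_\pi)\subset(2+6\delta)K$. Hence $\hat K\subset(1+O(\delta))K$.

Conversely, let $(\theta,d)\in K$, with $d=\sum_sd_s$ and $W_s(\theta,d_s)\le1$. Then $\alpha_t(\theta)\le2k$. The point $\pi$ given by (ii) has $a_s(\pi_s-\theta)\le2\delta$ for all $s$. So $\pi$ is live and $d\in C_\pi$. Also $W(\theta-\pi,0)\le\delta$. It follows that $K\subset\hat K+O(\delta)K$, and comparing support functions gives $(1-O(\delta))K\subset\hat K$.

There are $(2^k/\delta)^{O(k)}$ live points, each with a small routine, so the whole routine is small.
\end{IEEEproof}

\end{document}
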